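\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{stmaryrd}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Hh}{\mathcal{H}^1}
\newcommand{\cur}{\underline{\underline{\tau}}}
\newcommand{\bb}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\supp}{supp}

\title{Decomposition and regularity of transport paths with capacity induced cost.}
\author{Claude}
\date{Autonomous unpublished manuscript}

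\begin{document}

\begin{abstract}
This article concerns the capacity induced cost $\M_{\alpha,c}$ of Sun and Xia. We remove the hypothesis on cycles from their decomposition theorem. Their conclusion holds for every finite graph, and it holds for every transport path once cycles of the fractional part are understood modulo $c$. For $0<\alpha<1$ we then show that every optimal path between finitely many points is a finite graph, with an explicit bound on the number of edges. An optimal path between arbitrary measures is locally a finite graph away from their supports, with uniform estimates.
\end{abstract}

\maketitle

\section{Introduction}

An optimal transport problem asks for the cheapest way of moving one distribution of mass onto another. In the Monge--Kantorovich theory \cite{Villani}, the price depends only on where each particle starts and ends. In ramified transportation \cite{Xia03}, it depends on the network that carries the mass, and particles save by travelling together.

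Let $\mathbf a,\mathbf b$ be finitely atomic measures of equal mass in $\R^m$. A network from $\mathbf a$ to $\mathbf b$ is a directed graph $G$ with positive weights $w(e)$ such that
\[
\sum_{e\text{ ends at }v}w(e)-\sum_{e\text{ starts at }v}w(e)=\mathbf b(\{v\})-\mathbf a(\{v\})
\]
at every point $v$. Its usual cost is $\M_\alpha(G)=\sum_e w(e)^\alpha\Hh(e)$, where $\alpha\in[0,1]$. A capacity $c>0$ was added to this model in \cite{XS}. Sun and Xia \cite{SX} then built the capacity into the cost, by charging separately for each full load and for the remaining partial load:
\[
\M_{\alpha,c}(G)=c^\alpha\sum_e\left(\left\lfloor\frac{w(e)}c\right\rfloor+\left(\frac{w(e)}c-\left\lfloor\frac{w(e)}c\right\rfloor\right)^\alpha\right)\Hh(e).
\]
They obtained minimizers in the class of rectifiable currents; see also the general existence theory of Brancolini and Wirth \cite{BW}. Their decomposition theorem replaces a transport path, at no extra cost, by the sum of two cycle-free paths, one with weights in $c\Z$ and one with weights at most $c$. It requires an inequality for the weights along every cycle of the given path.

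For $\M_\alpha$, concavity rules out loops, so an optimal path between $n$ points has at most $2n-3$ edges. Local finiteness away from the marginals was proved by Xia \cite{Xia04} and by Bernot, Caselles and Morel \cite{BCM}, under assumptions such as an atomic marginal or disjoint supports; see also \cite[Theorem 1.25]{Xia26}. Uniform local bounds for Steiner trees were recently found by Cherkashin, Prozorov and Teplitskaya \cite{CPT}. The cost $\M_{\alpha,c}$ is not concave in the weight, and for non-concave costs loops can be profitable \cite[Remark 2.8]{BW}. It is therefore not clear that a minimizer has finitely many edges, even between finitely many points. The closest result we know is due to Adamaszek, Czumaj, Lingas and Wojtaszczyk \cite{ACLW}. It treats $\alpha=0$ in the plane with integer data, and bounds the number of Steiner vertices by a polynomial in the total demand.

This article makes the decomposition unconditional and proves finiteness for all $0<\alpha<1$, in every dimension. Write $\Lambda$ for the transported mass divided by $c$. In Section 2, we fix notation and quote the results we need. In Section 3, we decompose an arbitrary transport path (Theorem \ref{thm:dec}). For finite graphs the conclusion is that of \cite{SX}. In general the second summand is cycle-free modulo $c$, and an example shows that this qualification is necessary. In Section 4, we prove that every optimal path between $n$ points is a graph with at most $4^n(n+\Lambda)$ edges, whose edges with weight outside $c\Z$ form a forest (Theorem \ref{thm:finite}). We also show that $n^2/16$ edges may be needed. In Section 5, we treat arbitrary marginals. We prove that an optimal path is locally a finite graph away from the accumulation points of their supports, with bounds that depend on distant mass only through $\Lambda$ (Theorem \ref{thm:int}).

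\section{Preliminaries}

We follow \cite{Federer} for currents. All currents have compact support in $\R^m$. We write $\M$ for the mass, $\mathbb F$ for the flat norm, and $B_r$ for the open ball of radius $r$ about the origin. A rectifiable $1$-current $T=\cur(M,\theta,\xi)$ has a real weight $\theta\ge0$, a unit tangent $\xi$ and finite mass. Given measures $\mu^\pm$ of equal finite mass, $Path(\mu^-,\mu^+)$ is the set of such currents with $\partial T=\mu^+-\mu^-$, and $\Lambda:=\mu^-(\R^m)/c$. The points of $\supp\partial T$ are the \emph{terminals} of $T$. With the convention $0^0=0$, set
\[
H(x):=\lfloor|x|\rfloor+(|x|-\lfloor|x|\rfloor)^\alpha,\qquad
\M_{\alpha,c}(T):=c^\alpha\int_M H(\theta/c)\,d\Hh,\qquad
\rho(x):=\operatorname{dist}(x,\Z).
\]
We call $T$ \emph{$\varepsilon$-optimal} if its cost is finite and exceeds by at most $\varepsilon$ the infimum among rectifiable currents with the same boundary. \emph{Optimal} means $0$-optimal. Dividing the weights by $c$, we take $c=1$ in all lemmas and proofs, and we write $\E:=\M_{\alpha,1}$.

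A \emph{graph} is a finite sum of real multiples of oriented segments. Its \emph{vertices} are its terminals and the points near which its support does not coincide with a line. They cut the support into \emph{edges}, each of constant weight. An edge is \emph{full} if its weight is in $c\Z$, and \emph{fractional} otherwise. The union of the closed fractional edges of $T$ is denoted by $F(T)$.

An \emph{arc} is an oriented simple rectifiable curve $\gamma$ with distinct endpoints, and $\bb\gamma$ is its current. The \emph{signed weight} of $T$ along $\gamma$ is $\theta$ where the tangent of $\gamma$ is $\xi$, is $-\theta$ where the tangent is $-\xi$, and is $0$ off $M$. The arc is \emph{directed} if the signed weight is positive a.e. It has \emph{residue} $s$ if the signed weight lies in $s+\Z$ a.e.

\begin{definition}
A \emph{cycle on} $T=\cur(M,\theta,\xi)$ is a rectifiable current with zero boundary, carried by $M$, whose weight is at most $\theta$ a.e. Its orientation is arbitrary. As in \cite{SX}, $T$ is \emph{cycle-free} if the only cycle on it is zero. When $\theta\le c$, we call $T$ \emph{cycle-free modulo $c$} if $\cur(M,\min\{\theta,c-\theta\},\xi)$ is cycle-free.
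\end{definition}

The decomposition theorem \cite[Theorem 4.3]{SX} assumes that
\begin{equation}\label{eq:hyp}
\max_A\left(\frac\theta c-\left\lfloor\frac\theta c\right\rfloor\right)+\min_A\left(\frac\theta c-\left\lfloor\frac\theta c\right\rfloor\right)\le1
\end{equation}
for the carrying set $A$ of every cycle on $T$. It asserts that there are cycle-free currents $T_i=\cur(M,\theta_i,\xi)$, $i=1,2$, with $\theta_1\in c\Z^{\ge0}$ and $0\le\theta_2\le c$, such that
\begin{equation}\label{eq:dec}
\partial(T_1+T_2)=\partial T,\qquad
\M_{\alpha,c}(T_1+T_2)=\M_{\alpha,c}(T_1)+\M_{\alpha,c}(T_2)\le\M_{\alpha,c}(T).
\end{equation}

For every $\alpha\in[0,1]$ and integer $k\ge0$, the function $H$ is concave on $[k,k+1]$, and $H(k+x)=k+H(x)$ for $x\ge0$. We need a few more properties.

\begin{lemma}\label{lem:H}
Let $0<\alpha<1$ and $\kappa:=\alpha(1-\alpha)$.
\begin{itemize}
\item[(a)] $\max\{|x|,|x|^\alpha\}\le H(x)\le|x|+|x|^\alpha$, and $H(y)-H(x)\ge\alpha(y-x)$ for $0\le x\le y$.
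\item[(b)] $H(x)+\kappa x^2/2$ is concave on $[k,k+1]$ for each integer $k\ge0$.
\item[(c)] $H(x+y)\le H(x)+H(y)$, with strict inequality if $x,y\notin\Z$.
\item[(d)] $-x^{\alpha-2}t^2\le(x+t)^\alpha+(x-t)^\alpha-2x^\alpha\le-\kappa x^{\alpha-2}t^2$ for $0<t\le x$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow directly from the definition. In (c), opposite signs are handled by monotonicity, and equal signs reduce to $x,y\in(0,1)$. Strict concavity then gives $x^\alpha+y^\alpha>(x+y)^\alpha$ if $x+y\le1$, and $x^\alpha+y^\alpha>1+(x+y-1)^\alpha$ otherwise. For (d), expand $(1+z)^\alpha+(1-z)^\alpha-2$ in powers of $z^2$. All coefficients are negative, the first is $-\kappa$, and their sum is $2^\alpha-2\ge-1$.
\end{proof}

In particular $\E$ is subadditive. We will use the following known results.

\begin{proposition}[\cite{CDMS}]\label{prop:lsc}
If $h:\R\to[0,\infty)$ is even, subadditive and lower semicontinuous, with $h(0)=0$, then $T\mapsto\int_M h(\theta)\,d\Hh$ is lower semicontinuous on rectifiable currents under flat convergence.
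\end{proposition}

\begin{proposition}[{\cite[Theorem 1.2]{CFM}}, applied to $H$]\label{prop:CFM}
Let $0<\alpha<1$, and let $T$ have finite cost and finitely many terminals. For each $\varepsilon>0$ there is a graph $G$, supported in the $\varepsilon$-neighborhood of $\supp T$, with $\partial G=\partial T$, $\mathbb F(G-T)<\varepsilon$ and $\E(G)<\E(T)+\varepsilon$.
\end{proposition}

\begin{proposition}[\cite{Smirnov,PS}]\label{prop:Smirnov}
A normal $1$-current can be written as
\[
T=S+\int\bb\gamma\,d\eta(\gamma),\qquad \M(T)=\M(S)+\int\Hh(\gamma)\,d\eta(\gamma),
\]
where $\partial S=0$ and $\eta$ is a finite measure on arcs. The initial and final points of the arcs are distributed as the negative and positive parts of $\partial T$. In particular, if $T$ is rectifiable, $\eta$-almost every arc is directed.
\end{proposition}

\begin{proposition}[{\cite[4.2.25]{Federer}}]\label{prop:Fed}
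An integral $1$-current $Z$ is the sum of $\M(\partial Z)/2$ arcs with endpoints in $\supp\partial Z$ and at most countably many simple closed curves. Their lengths add up to $\M(Z)$.
\end{proposition}

We also use compactness of integral currents, the constancy theorem and slicing. Recall that almost every slice of a normal rectifiable current by hyperplanes or concentric spheres is an atomic measure with masses $\pm\theta(x)$. If $\sum_j\mathbb F(T_j-T)<\infty$, then the slices of $T_j$ converge weakly to those of $T$ at almost every level \cite[4.2.1, 4.3.1]{Federer}.

\section{Decomposition of arbitrary transport paths.}

Fix $\alpha\in[0,1]$ and $T=\cur(M,\theta,\xi)$ with $\theta>0$ on $M$. For $f\in L^1(M,\Hh)$ of either sign, write $T_f:=\cur(M,f,\xi)$. Integrals without a stated measure are taken over $M$ with respect to $\Hh$.

Condition \eqref{eq:hyp} allows one to push mass around a cycle until a partial load is empty, before any other overflows. We will also stop when a partial load becomes full. On a finite graph this is the classical passage to an extreme flow \cite[Chapter 11]{AMO}. In general we use Choquet's theorem, together with Dubins' argument \cite{Dubins} for one additional linear constraint.

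\begin{lemma}\label{lem:extreme}
There is $f\in L^1(M)$ with $\lfloor\theta\rfloor\le f\le\lceil\theta\rceil$, $\partial T_f=\partial T$ and $\E(T_f)\le\E(T)$, such that $T_{\rho(f)}$ is cycle-free.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex set of $f\in L^1(M)$ with $\lfloor\theta\rfloor\le f\le\lceil\theta\rceil$ and $\partial T_f=\partial T$. The cost is concave on $\mathcal K$. For $f\in\mathcal K$, set
\[
V(f):=\{g:\ \partial T_g=0,\ |g|\le C\rho(f)\text{ for some }C\}.
\]
This is the space of $g$ such that $f\pm\varepsilon g\in\mathcal K$ for small $\varepsilon$. We need $f$ with $V(f)=\{0\}$ and $\E(T_f)\le\E(T)$.

Choose $t_k\downarrow0$ with $\int_{\{\theta<t_k\}}\theta\le2^{-k}$, and let $w:=1+\sum_{k\ge1}\mathbf 1_{\{\theta<t_k\}}$. Then $\int w\theta<\infty$, and each set $\{w\le k\}$ has finite measure. Consider the closed convex set
\[
\mathcal K_w:=\Big\{f\in\mathcal K:\int wf\le\int w\theta\Big\}.
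\]
Its elements are at most $\theta+1$, and their integrals over $\{w>k\}$ are at most $k^{-1}\int w\theta$. By the Dunford--Pettis theorem, $\mathcal K_w$ is weakly compact. It is weakly metrizable because $L^1(M)$ is separable. By Choquet's theorem \cite{Phelps}, $\theta$ is the barycenter of a probability measure $\nu$ on the extreme points of $\mathcal K_w$. With jointly measurable representatives, $\int f(x)\,d\nu(f)=\theta(x)$ for a.e. $x$. Jensen's inequality at each $x$ gives $\int\E(T_f)\,d\nu\le\E(T)$. Hence some extreme point $f$ satisfies $\E(T_f)\le\E(T)$.

By extremality, $g\mapsto\int wg$ is injective on $V(f)$, so $\dim V(f)\le1$. Suppose $V(f)=\R g$ with $g\ne0$. The line $f+\R g$ meets $\mathcal K$ in a compact segment with $f$ in its interior. One endpoint $f'$ has $\E(T_{f'})\le\E(T_f)$. Since $\rho$ is nonnegative and concave between consecutive integers, $\rho(f')\le C\rho(f)$ for some $C$. Thus $V(f')\subseteq\R g$. As $f'$ is an endpoint, $g\notin V(f')$, and so $V(f')=\{0\}$.
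\end{proof}

The integer part $T_{\lfloor f\rfloor}$ may have a boundary of infinite mass. The next lemma allows this.

\begin{lemma}\label{lem:integer}
Let $h_0\in L^1(M)$ take values in $\Z^{\ge0}$. There is $h:M\to\Z^{\ge0}$ with $\partial T_h=\partial T_{h_0}$ and $\int h\le\int h_0$, such that $T_h$ is cycle-free.
\end{lemma}

\begin{proof}
The set $A:=\{h_0>0\}$ has finite length. Among the functions $h:M\to\Z^{\ge0}$ that vanish off $A$ and satisfy the first two conditions, we minimize $\Hh(\{h>0\})$.

Let $h_j$ be a minimizing sequence. The currents $T_{h_j-h_0}$ are integral cycles of bounded mass in a fixed compact set. A subsequence converges to an integral cycle $Z$, with summable flat distances. Almost every hyperplane $\{x_i=t\}$ meets $A$ in a finite set, so weak convergence of the slices is convergence of their masses at each point of that set. By the area formula, applied to each coordinate, $Z$ is carried by $A$ and $h_j\to h$ a.e., where $T_{h-h_0}=Z$. By Fatou's lemma, $h$ is a minimizer.

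Suppose $S\ne0$ is a cycle on $T_h$. Some hyperplane $\{x_i=t\}$ gives a nonzero slice of $S$ with finitely many atoms. The restrictions of $S$ to the two half-spaces have opposite boundaries. Applying Proposition \ref{prop:Smirnov} to both, we see that every atom is the start of an arc, directed for $S$, that ends at another atom. Following such arcs produces a closed curve directed for $S$, hence a nonzero integral cycle. By Proposition \ref{prop:Fed}, the set $\{h>0\}$ contains a simple closed rectifiable curve $\gamma$, up to a null set.

Orient $\gamma$ so that the part $\gamma^-$ on which it opposes $\xi$ has at least half of its length. Let $k\ge1$ be the essential minimum of $h$ on $\gamma^-$. Since $h$ is integer valued, $k$ is attained on a set of positive length. Then $T_h+k\bb\gamma$ is admissible, and its weight is positive on a set of smaller length. This is a contradiction.
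\end{proof}

\begin{theorem}\label{thm:dec}
Let $\alpha\in[0,1]$, $c>0$, and let $T=\cur(M,\theta,\xi)\in Path(\mu^-,\mu^+)$ be arbitrary. There are $T_i=\cur(M,\theta_i,\xi)$, $i=1,2$, with $\theta_1\in c\Z^{\ge0}$ and $0\le\theta_2<c$, such that \eqref{eq:dec} holds, $T_1$ is cycle-free, and $T_2$ is cycle-free modulo $c$. If $T$ is a graph, then $T_1$ and $T_2$ are both cycle-free graphs.
\end{theorem}

\begin{proof}
Take $f$ from Lemma \ref{lem:extreme}, and take $h$ from Lemma \ref{lem:integer} with $h_0=\lfloor f\rfloor$. Set $\theta_1:=h$ and $\theta_2:=f-\lfloor f\rfloor$. Then $\partial(T_1+T_2)=\partial T_f=\partial T$, and
\[
\E(T_1+T_2)=\int\big(h+H(\theta_2)\big)=\E(T_1)+\E(T_2)\le\int\big(\lfloor f\rfloor+H(\theta_2)\big)=\E(T_f)\le\E(T).
\]
Since $\min\{\theta_2,1-\theta_2\}=\rho(f)$, the current $T_2$ is cycle-free modulo $1$.

If $T$ is a graph, the constancy theorem shows that $f$, and then $h$, is constant on each edge. So $\theta_2$ takes finitely many values in $[0,1)$, and $\theta_2\le C\rho(f)$ for some $C$. Dividing a cycle on $T_2$ by $C$ gives a cycle on $T_{\rho(f)}$, which must vanish.
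\end{proof}

The words ``modulo $c$'' cannot be removed in general, even when $M$ is a circle.

\begin{example}
Let $0<\alpha<1$ and $c=1$, and choose $\delta>0$ with $\delta^{1-\alpha}<(1-\alpha)/10$. Let $M$ be a circle whose two halves have length $1+\delta^{2-\alpha}$. Orient both halves from the same initial point. On each half, in terms of the arc length $u$, set
\[
\theta(u)=1-u/2\quad(0<u<1),\qquad\theta(u)=\delta\quad(u>1).
\]
The weight has bounded variation, so $T=\cur(M,\theta,\xi)$ is a transport path between finite measures.

Suppose $T_1,T_2$ are as in \eqref{eq:dec}. By the constancy theorem, $\theta_1+\theta_2$ equals $\theta+t$ on one half and $\theta-t$ on the other, with $0\le t\le\delta$. Assume $t>0$. For $u<t$ we have $\theta+t=1+z$ with $t/2<z<t$, and so
\[
H(\theta+t)-(\theta+t)^\alpha\ge z^\alpha-\alpha z\ge(1-\alpha)t^\alpha/2.
\]
Using $H(x)\ge x^\alpha$ elsewhere, and Lemma \ref{lem:H}(d), we get
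\[
\E(T_1+T_2)-\E(T)\ge\frac{1-\alpha}2t^{1+\alpha}-t^2\int_0^{1+\delta^{2-\alpha}}\theta^{\alpha-2}\,du\ge\frac{1-\alpha}2t^{1+\alpha}-5t^2>0.
\]
This contradicts \eqref{eq:dec}, so $t=0$. Since $\theta<1$, it follows that $T_1=0$ and $T_2=T$. The circle with weight $\delta$ is a nonzero cycle on $T_2$.
\end{example}

\section{Optimal transport paths between atomic measures.}

From now on $0<\alpha<1$. We begin with direct consequences of optimality. The first case of part (c) is the straightening argument of \cite[Proposition 4.5]{SX}.

\begin{lemma}\label{lem:basic}
Let $T=\cur(M,\theta,\xi)\in Path(\mu^-,\mu^+)$ be optimal.
\begin{itemize}
\item[(a)] The restriction of $T$ to any Borel set is optimal.
\item[(b)] The current $\cur(M,\rho(\theta),\xi)$ is cycle-free.
\item[(c)] An arc is a segment if the signed weight along it is a.e. at least $1$, or is a.e. equal to a nonzero constant.
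\item[(d)] In Proposition \ref{prop:Smirnov} we have $S=0$. In particular $\theta\le\Lambda$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from subadditivity. A nonzero cycle $S$ as in (b) would give $\E(T+S)+\E(T-S)<2\E(T)$, by Lemma \ref{lem:H}(b). For (c), move weight $1$, respectively the constant weight, from the arc to its chord. This lowers the cost unless the two have equal length. In (d), $S$ has the orientation of $T$ and weight at most $\theta$, so removing it would lower the cost if $S\ne0$. Then $\theta(x)=\eta(\{\gamma:x\in\gamma\})\le\Lambda$ a.e.
\end{proof}

The next lemma is the key to finiteness. It takes the place of the absence of loops for concave costs.

\begin{lemma}\label{lem:exchange}
Let $T$ be optimal. Let $\Gamma$ be an arc with residue $s\in(0,1/2]$, and let $\gamma$ be a directed arc on which $\theta\ge1-s$ a.e. Then $\gamma\cap\Gamma$ is connected or empty.
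\end{lemma}

\begin{proof}
Otherwise $\gamma$ has a subarc $\gamma'$, from $p$ to $q$, that meets $\Gamma$ exactly at its endpoints. Let $\Gamma'$ be the part of $\Gamma$ between them, oriented from $p$ to $q$. Its residue $t$ is $s$ or $1-s$. In both cases $\theta\ge1-t$ on $\gamma'$. Put $a:=t^\alpha$ and $b:=(1-t)^\alpha$. Let $L^+$ and $L^-$ be the lengths of the parts of $\Gamma'$ with positive and negative signed weight. On these parts $\theta$ has fractional part $t$ and $1-t$, respectively.

Comparing $T$ with $T-t\bb{\Gamma'}+t\bb{\overline{pq}}$ gives
\[
0\le-aL^++(1-b)L^-+a|p-q|.
\]
Next compare $T$ with $T+(1-t)(\bb{\Gamma'}-\bb{\gamma'})$. On $\gamma'$ we have $H(\theta-1+t)=H(\theta+t)-1\le H(\theta)-(1-a)$. Therefore
\[
0\le(1-a)L^+-bL^--(1-a)\Hh(\gamma').
\]
Together these inequalities read
\[
\Hh(\gamma')+\frac b{1-a}L^-\le L^+\le|p-q|+\frac{1-b}aL^-.
\]
Since $a+b>1$, we have $\frac b{1-a}>1>\frac{1-b}a$. Hence $L^-=0$ and $\Hh(\gamma')=L^+=|p-q|$. Both $\gamma'$ and $\Gamma'$ are then the segment $\overline{pq}$, which contradicts the choice of $\gamma'$.
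\end{proof}

To apply this to an arbitrary minimizer, we must first find arcs of constant residue in it. We obtain them by approximation.

\begin{lemma}\label{lem:approx}
Let $T$ be optimal, with $\partial T=\sum_{i\ge1}w_i\delta_{x_i}$ and $\sum_iH(w_i)<\infty$. There are $\varepsilon_j\to0$ and $\varepsilon_j$-optimal graphs $P_j$, supported within distance $1/j$ of the convex hull of $\supp T$, such that $F(P_j)$ is a forest and
\[
\partial P_j=\sum_{i\le j}w_i\delta_{x_i}+\Big(\sum_{i>j}w_i\Big)\delta_{x_1},\qquad\mathbb F(P_j-T)\to0,\qquad\E(P_j)\to\E(T).
\]
\end{lemma}

\begin{proof}
Let $U_j:=\sum_{i>j}w_i\bb{\overline{x_1x_i}}$. Then $\M(U_j)\le\E(U_j)\to0$, and $T-U_j$ has the required boundary. Every current with that boundary costs at least $\E(T)-\E(U_j)$. Proposition \ref{prop:CFM} gives a graph $G_j$ with this boundary and the required support, such that $\mathbb F(G_j-T)\to0$ and $\E(G_j)\le\E(T)+\E(U_j)+1/j$. It is $\varepsilon_j$-optimal for $\varepsilon_j:=2\E(U_j)+1/j$.

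Let $g$ be the weight of $G_j$. Consider the polytope of weights $f$ on the edges of $G_j$ that satisfy $\lfloor g\rfloor\le f\le\lceil g\rceil$ and give the same boundary. At an extreme point the fractional edges form a forest, since a loop of them could be perturbed in both directions. Write $g$ as a convex combination $\sum_k\lambda_kf_k$ of extreme points. Lemma \ref{lem:H}(b) gives
\[
\sum_k\lambda_k\int\Big(H(f_k)+\frac\kappa2(f_k-g)^2\Big)\,d\Hh\le\E(G_j).
\]
Choose $k$ for which the integral is at most $\E(G_j)$, and let $P_j$ have weight $f_k$. Then $P_j$ is $\varepsilon_j$-optimal, $\E(P_j)\to\E(T)$, and $\int(f_k-g)^2\,d\Hh\le2\varepsilon_j/\kappa$. Also $\int|f_k-g|^\alpha\,d\Hh\le\E(P_j)+\E(G_j)$ is bounded. Since $\alpha<1<2$, H\"older's inequality gives $\M(P_j-G_j)\to0$.
\end{proof}

\begin{lemma}\label{lem:arcs}
Let $T$ be optimal with at most $n$ terminals, $n\ge2$. There are $N\le2n-3$ arcs $\Gamma_1,\dots,\Gamma_N$, with residues $1/2\ge s_1\ge\dots\ge s_N>0$, such that
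\[
Z:=T-\sum_{i=1}^Ns_i\bb{\Gamma_i}
\]
is an integral current. The arcs overlap only in null sets, and their union contains no simple closed curve.
\end{lemma}

\begin{proof}
Take $P_j$ from Lemma \ref{lem:approx}, with $j$ so large that $\partial P_j=\partial T$. By conservation of mass, each leaf of $F(P_j)$ is a terminal. So this forest has at most $n-2$ vertices of degree at least three. Cutting it at these vertices and at the terminals gives at most $2n-3$ arcs $\Gamma_{i,j}$. Each has a constant residue, and we orient it so that the residue is in $(0,1/2]$.

Deleting an edge splits its component of $F(P_j)$ in two. Summing the conservation law over one part shows that the residue is congruent, up to sign, to a sum of masses of $\partial T$. There are finitely many such sums. Passing to a subsequence, we may assume that the number $N$ of arcs and their residues $s_1\ge\dots\ge s_N$ do not depend on $j$.

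The length of $\Gamma_{i,j}$ is at most $s_i^{-\alpha}\E(P_j)$. Along a further subsequence, the constant speed parametrizations converge uniformly to Lipschitz curves $\Gamma_i$, and $\sum_j\mathbb F(P_j-T)<\infty$. The currents $P_j-\sum_is_i\bb{\Gamma_{i,j}}$ are integral, with bounded mass and boundary mass. Hence their limit $Z$ is integral. If $N=0$ we are done.

To exclude overlaps in the limit, we claim that
\begin{equation}\label{eq:length}
\Hh(F(P_j))\to\Hh(\{\theta\notin\Z\})
\end{equation}
along a subsequence. For a hyperplane $\pi$, let $e_j(\pi)$ be the sum of $H$ over the masses of the slice of $P_j$ by $\pi$. Let $k_j(\pi)$ be the number of these masses that are not integers. Define $e(\pi)$ and $k(\pi)$ likewise for $T$. By Crofton's formula, with a suitably normalized invariant measure on hyperplanes, $\int e_j\,d\pi=\E(P_j)$ and $\int k_j\,d\pi=\Hh(F(P_j))$. The corresponding identities hold for $T$.

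Fix a hyperplane for which the slices converge weakly, and any subsequence on which $e_j(\pi)$ is bounded. All masses lie in the discrete set $\Z\cup\bigcup_i(\pm s_i+\Z)$. So, along a further subsequence, the number of atoms and their masses are constant and their positions converge. Group the atoms by their limit point. Lemma \ref{lem:H}(c) gives $e(\pi)\le e_j(\pi)$ along this subsequence. Equality requires each group to contain at most one non-integer mass, and then $k_j(\pi)=k(\pi)$.

It follows first that $e\le\liminf e_j$ a.e. Since $\int e_j\,d\pi\to\int e\,d\pi$, we get $e_j\to e$ in $L^1$, and a.e. after passing to a subsequence. The equality case now gives $k_j\to k$ a.e. As $k_j\le s_N^{-\alpha}e_j$, the generalized dominated convergence theorem proves \eqref{eq:length}.

Because $Z$ is integral, $\{\theta\notin\Z\}$ lies in $\bigcup_i\Gamma_i$ up to a null set. Thus
\[
\Hh(\{\theta\notin\Z\})\le\Hh\Big(\bigcup_i\Gamma_i\Big)\le\sum_i\operatorname{length}(\Gamma_i)\le\lim_j\Hh(F(P_j)),
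\]
and equality holds throughout. Discard the constant curves and parametrize the others by arc length. Almost every point of their union is traversed exactly once, by exactly one curve. So the signed weight along $\Gamma_i$ lies in $s_i+\Z$, and $\rho(\theta)=s_i$ there. A self-intersection of some $\Gamma_i$, or a simple closed curve in the union, would give a nonzero cycle of weight $s_N$. This is excluded by Lemma \ref{lem:basic}(b).
\end{proof}

\begin{theorem}\label{thm:finite}
Let $0<\alpha<1$, $c>0$ and $n\ge2$. Every $\M_{\alpha,c}$-optimal $T\in Path(\mu^-,\mu^+)$ with at most $n$ terminals is a graph with at most
\[
4^n(n+\Lambda)
\]
edges. Moreover, $F(T)$ is a forest whose leaves are terminals.
\end{theorem}

\begin{proof}
Take $\Gamma_i$, $s_i$ and $Z$ from Lemma \ref{lem:arcs}, and let $F:=\bigcup_i\Gamma_i$. Decompose $Z$ by Proposition \ref{prop:Fed}. Along each resulting curve, the signed weight of $T$ is a.e. at least $1-s_i\ge1/2$ on $\Gamma_i$, and at least $1$ off $F$. None of the curves is closed, since subtracting half of a closed one would lower the cost. So $Z$ is a sum of $K$ directed arcs, where
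\[
K=\M(\partial Z)/2\le\Lambda+\sum_is_i\le\Lambda+n.
\]

Let $\sigma$ be one of these arcs. We claim that $\sigma\setminus(\Gamma_1\cup\dots\cup\Gamma_i)$ has at most $2^i$ components. Indeed, let $\gamma$ be the closure of a component of $\sigma\setminus(\Gamma_1\cup\dots\cup\Gamma_{i-1})$. The residues are in decreasing order, so $\theta\ge1-s_i$ a.e. on $\gamma$. By Lemma \ref{lem:exchange}, $\gamma\cap\Gamma_i$ is empty, a point or a subarc. Removing it leaves at most two components, and the claim follows by induction.

Consequently $\sigma$ consists of finitely many subarcs of the $\Gamma_i$ and at most $2^N$ arcs whose interiors avoid $F$. The latter are segments by Lemma \ref{lem:basic}(c). We call them \emph{free segments}. Their endpoints are terminals or points of $F$. From $T=Z+\sum_is_i\bb{\Gamma_i}$ we now see that the signed weight along each $\Gamma_i$ is piecewise constant, with finitely many pieces. By Lemma \ref{lem:basic}(c), each piece is a segment. Thus $T$ is a graph and $F(T)=F$ is a forest. Its leaves are terminals by conservation of mass.

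It remains to count edges. Let $v$ be an interior point of a free segment. All edges at $v$ have weight at least $1$. An edge at $v$ not along the segment would form a bent directed arc with one half of the segment, contrary to Lemma \ref{lem:basic}(c). So if $v$ is a vertex, it is a terminal with exactly one outgoing edge. Each full edge lies in a free segment, and starts either at the start of that segment or at such a terminal. Hence the number $I$ of full edges is at most $2^NK+n$.

Every vertex on $F$ is a terminal, an endpoint of a full edge, or has degree at least three in $F$. Otherwise it would join just two edges of the same signed weight, which would be collinear. So $F$ has at most $2n+2I$ vertices, and at most that many edges. The total number of edges is at most
\[
3I+2n\le3\cdot2^{2n-3}(n+\Lambda)+5n\le4^n(n+\Lambda).\qedhere
\]
\end{proof}

\begin{corollary}
Let $0<\alpha<1$ and let $\mu^\pm$ be finitely atomic. The minimum of $\M_{\alpha,c}$ on $Path(\mu^-,\mu^+)$ is attained by a sum $T_1+T_2$ of two cycle-free graphs, with weights in $c\Z$ and in $(0,c)$ respectively. It equals $\M_{\alpha,c}(T_1)+\M_{\alpha,c}(T_2)$.
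\end{corollary}

\begin{proof}
A minimizer exists by \cite[Theorem 3.4]{SX}; see also \cite{BW}. It is a graph by Theorem \ref{thm:finite}. Apply Theorem \ref{thm:dec} to it.
\end{proof}

The bound in Theorem \ref{thm:finite} does not depend on $\alpha$, on $m$, or on the positions of the terminals. We do not know its true order, or whether $\Lambda$ is needed in it. However, the linear bound valid for $\M_\alpha$ fails.

\begin{example}
Let $m=2$, $c=1$, $k\ge1$ and $L>2k(k+1)$. For $1\le i,j\le k$, place unit sources at $(0,i)$ and unit sinks at $((k+1)L,i)$. Place sources of mass $\varepsilon$ at $(jL,0)$ and sinks of mass $\varepsilon$ at $(jL,k+1)$. Then $n=4k$. We show that, for small $\varepsilon$, every optimal path $T$ has at least $k^2=n^2/16$ edges, although $\Lambda\le n$.

The boundary determines $T(dx_1)=k(k+1)L$. Comparison with the straight grid gives
\begin{equation}\label{eq:grid}
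\int_M\big(H(\theta)-\theta\xi_1\big)\,d\Hh\le k(k+1)\varepsilon^\alpha,
\end{equation}
and the integrand is nonnegative. Since $F(T)$ is a forest, every weight has the form $l+p\varepsilon$ with $l,p\in\Z$ and $|p|\le k$. Call an edge \emph{bad} if $p>0$ or $\xi_1\le0$. For small $\varepsilon$, the integrand in \eqref{eq:grid} is at least $\varepsilon^\alpha/2$ on bad edges. So their total length is less than $L$.

For each $0\le j\le k$, we can therefore choose a vertical line in $\{jL<x_1<(j+1)L\}$ that meets no vertex and no bad edge. The edges crossing it point to the right, and their weights exceed $1/2$ and add up to $k$. There are at most $2k$ of them, each with $-k\le p\le0$. When $2k^2\varepsilon<1$, this forces $p=0$ for all of them. So $F(T)$ avoids these lines. The terminal masses in a component of $F(T)$ add up to an integer. Hence $F(T)$ contains an arc from $(jL,0)$ to $(jL,k+1)$ in the strip between two consecutive lines, for each $1\le j\le k$.

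Now use Proposition \ref{prop:Smirnov}. By \eqref{eq:grid}, the length of an arc minus its horizontal displacement has $\eta$-integral $O(\varepsilon^\alpha)$. The arcs from $(0,i)$ to the unit sinks have measure at least $1-k\varepsilon$. So one of them, $\gamma_i$, has length $(k+1)L+O(\varepsilon^\alpha)$, and it stays in $\{|x_2-i|<1/3\}$ for small $\varepsilon$. Each of the $k$ arcs found in $F(T)$ meets each $\gamma_i$, and the first meeting point is a vertex of degree at least three. This gives $k^2$ distinct such vertices, and the claim follows.
\end{example}

\section{Interior regularity of optimal transport paths.}

We now allow arbitrary marginals. By Theorem \ref{thm:finite}, it suffices to find spheres that meet the path in few points. We bound the length inside a ball by a sublinear power of the number of crossings, and then apply the coarea inequality. This scheme is used for Steiner trees in \cite{CPT}. Here the length is not known to be finite, so we first count with the subadditive functions
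\[
\varphi_t(x):=\min\{1,|x|/t\},\qquad t>0.
\]
Set $\beta_0:=1-\frac1{2m}$. In this section $C$ denotes constants that depend only on $m$ and $\alpha$.

\begin{lemma}\label{lem:packing}
For all $t>0$ and $N\ge0$ there is $\varepsilon>0$ with the following property. Let $P$ be an $\varepsilon$-optimal graph in $\overline{B_3}$, with weight $\theta$. If $F(P)$ is a forest and $\sum_x\varphi_t(\partial P(\{x\}))\le N$, then
\[
\Hh(\{t\le\theta\le1/2\})\le C(1+N)^{\beta_0}.
\]
\end{lemma}

\begin{proof}
Let $A:=\{t\le\theta\le1/2\}$. We first cover $A$ by at most $4N$ arcs, on each of which $\rho(\theta)$ varies by at most a factor of two.

Root each component of $F(P)$ and orient its edges away from the root. For such an edge $e$, let $f(e)$ be the signed weight, and let $D(e)$ be the set of vertices that $e$ separates from the root. Conservation of mass gives $f(e)\equiv\partial P(D(e))$ modulo $1$. Put $W(e):=\sum_{x\in D(e)}\varphi_t(\partial P(\{x\}))$. If $e'$ is a descendant of $e$, subadditivity gives
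\begin{equation}\label{eq:W}
\varphi_t\big(\rho(f(e))\big)\le W(e),\qquad\varphi_t\big(\rho(f(e)-f(e'))\big)\le W(e)-W(e').
\end{equation}

Let $k(e):=\lfloor2W(e)\rfloor$. The values of $k$ on the children of $e$ add up to at most $k(e)$. So if $k(e)\ge1$, at most one child has the same value. The edges with $k\ge1$ therefore split into maximal descending paths on which $k$ is constant. Call these \emph{runs}.

An edge $e$ with $k(e)\ge1$ and its descendants meet at most $2k(e)-1$ runs. To see this, let $k_1,\dots,k_p$ be the positive values on the children of the last edge of its run. Each is less than $k(e)$, and their sum is at most $k(e)$. By induction the count is at most $1+\sum_i(2k_i-1)$. This is at most $2k(e)-1$ in each of the cases $p=0$, $p=1$ and $p\ge2$. Summing over the edges at the roots, we find at most $4N$ runs.

By \eqref{eq:W}, every edge in $A$ belongs to a run, and $\rho(\theta)$ varies by less than $t/2$ on a run. Keep the runs that contain an edge of $A$. On such a run, the minimum $u$ of $\rho(\theta)$ satisfies
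\[
u>t/2,\qquad u\le\rho(\theta)\le2u.
\]

Set $\ell:=(1+N)^{-1/(2m)}$, $\delta:=\kappa/32$ and $\varepsilon:=\delta\ell(t/2)^\alpha$. From each run we kept, cut as many consecutive subarcs as possible that meet $A$ in length exactly $\ell$. These \emph{pieces} cover $A$ except for length at most $4N\ell$.

Suppose two pieces $\gamma,\gamma'$ have initial points within distance $\delta\ell$, and final points within distance $\delta\ell$. Let $u\le u'$ be the minima on their runs. Close $\bb\gamma-\bb{\gamma'}$ to a cycle $S$ with two segments of length at most $\delta\ell$. On both pieces $u\le\rho(\theta)$, so $H(\theta+u)+H(\theta-u)-2H(\theta)\le0$. On $\gamma\cap A$ we have $u\le\theta\le2u$ and $\theta+u\le1$. There Lemma \ref{lem:H}(d) bounds this difference by $-\kappa u^\alpha/4=-8\delta u^\alpha$. Estimating the two segments by subadditivity, we obtain
\[
\E(P+uS)+\E(P-uS)-2\E(P)\le-8\delta\ell u^\alpha+4\delta\ell u^\alpha<-2\varepsilon.
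\]
This contradicts $\varepsilon$-optimality.

The pairs of endpoints of the pieces are thus $\delta\ell$-separated in $\overline{B_3}\times\overline{B_3}$. So there are at most $C\ell^{-2m}$ pieces, and $\Hh(A)\le4N\ell+C\ell^{1-2m}\le C(1+N)^{\beta_0}$.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $0<\beta<1$, $A>0$ and $a<b$. If $y:[a,b]\to[0,\infty)$ is nondecreasing and $y\le A(1+y')^\beta$ a.e., then $y(a)$ is bounded by a constant that depends only on $A$, $\beta$ and $b-a$.
\end{lemma}

\begin{proof}
We may assume $y(a)\ge2A$. Then $y'\ge\frac12(y/A)^{1/\beta}$ a.e. The positive function $y^{1-1/\beta}$ is nonincreasing, so its value at $a$ is at least the integral of minus its derivative. This gives $y(a)^{1-1/\beta}\ge\frac12(1/\beta-1)(b-a)A^{-1/\beta}$.
\end{proof}

\begin{theorem}\label{thm:int}
Let $0<\alpha<1$ and $c>0$, and let $\mu^\pm$ be arbitrary compactly supported measures of equal finite mass. Let $T\in Path(\mu^-,\mu^+)$ be $\M_{\alpha,c}$-optimal. Suppose the ball $B(x_0,2R)$ contains at most $n$ terminals, $n\ge0$, and set $Q:=1+n+\Lambda$. Then the restriction of $T$ to $B(x_0,R)$ is a graph. For a constant $C=C(m,\alpha)$,
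\begin{itemize}
\item[(a)] its total length is at most $CQR$;
\item[(b)] its fractional edges form a forest with at most $CQ$ vertices of degree at least three;
\item[(c)] it has at most $e^{CQ}$ edges.
\end{itemize}
\end{theorem}

\begin{proof}
Take $x_0=0$, $R=1$ and $c=1$. Write $T=\cur(M,\theta,\xi)$ with $\theta>0$, and let $T^r$ be its restriction to $B_r$. Each $T^r$ is optimal by Lemma \ref{lem:basic}(a).

First, we prove that $T^r$ is a graph for $r<2$. Fix $t\in(0,1/2)$, and set
\[
y_t(r):=\int_{M\cap B_r}\varphi_t(\theta)\,d\Hh\le\M(T)/t.
\]
For a.e. $r<2$, the boundary of $T^r$ consists of at most $n$ atoms in $B_r$ and of atoms of mass $\pm\theta(x)$ on $M\cap\partial B_r$. By the coarea inequality, for a.e. $r$ we also have
\[
\sum_{x\in M\cap\partial B_r}H(\theta(x))<\infty,\qquad\sum_{x\in M\cap\partial B_r}\varphi_t(\theta(x))\le y_t'(r).
\]
For such $r$, apply Lemma \ref{lem:approx} to $T^r$, and let $\theta_j$ be the weight of $P_j$. If $0<v\le t$, then $\varphi_v\le(t/v)\varphi_t$, and merging atoms does not increase the sum of $\varphi_v$. So Lemma \ref{lem:packing} applies to $P_j$ for large $j$, with threshold $v$ and $N=(t/v)(n+y_t'(r))$. The set $\{\theta_j>1/2\}$ has length at most $2\E(P_j)$. Hence
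\[
\limsup_j\Hh(\{\theta_j\ge v\})\le2\E(T)+C(t/v)^{\beta_0}\big(1+n+y_t'(r)\big)^{\beta_0}.
\]
Moreover $\Hh(\{\theta_j\ge v\})\le v^{-\alpha}\sup_j\E(P_j)$, which is integrable on $(0,t)$. Proposition \ref{prop:lsc} and the reverse Fatou lemma give
\[
y_t(r)\le\liminf_j\frac1t\int_0^t\Hh(\{\theta_j\ge v\})\,dv\le2\E(T)+C\big(1+n+y_t'(r)\big)^{\beta_0}.
\]
By Lemma \ref{lem:ode}, $y_t(r)$ is bounded independently of $t$ for each $r<2$. Letting $t\downarrow0$ gives $\Hh(M\cap B_r)<\infty$. So $T^r$ has finitely many terminals for a.e. $r<2$. By Theorem \ref{thm:finite}, $T^r$ is a graph and $F(T^r)$ is a forest. By restriction, this holds for every $r<2$.

Next, we prove the uniform bounds. Let
\[
L(r):=\Hh(\supp T\cap B_r),\qquad N(r):=\#(\supp T\cap\partial B_r).
\]
For a.e. $r<2$ we have $N(r)\le L'(r)$, and $T^r$ has at most $n+N(r)$ terminals. Apply Lemma \ref{lem:packing} to $T^r$, with $t$ below its least weight. This gives
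\begin{equation}\label{eq:L}
L(r)\le2\M(T^r)+C\big(1+n+N(r)\big)^{\beta_0}.
\end{equation}

To bound the mass, write $T=\int\bb\gamma\,d\eta$ by Lemma \ref{lem:basic}(d). The measure $\eta$ has total mass at most $\Lambda$. From each arc that meets $\overline{B_r}$, keep the part between its first and last points in $\overline{B_r}$. Let $T'$ be the $\eta$-integral of these parts. Then $T'=\cur(M,\theta',\xi)$ with $0\le\theta'\le\theta$, and $\theta'=\theta$ in $B_r$. By Lemma \ref{lem:H}(a),
\[
\E(T-T')\le\E(T)-\alpha\M(T^r).
\]
The boundary $\partial T'=\sum_iw_i\delta_{z_i}$ has at most $n+N(r)$ atoms, all in $\overline{B_r}$. Also $\sum_iw_i=0$ and $\sum_i|w_i|\le2\Lambda$. So $T-T'+\sum_iw_i\bb{\overline{0z_i}}$ is a competitor for $T$, and
\begin{equation}\label{eq:mass}
\alpha\M(T^r)\le2\sum_iH(w_i)\le4\Lambda+2\big(n+N(r)\big)^{1-\alpha}(2\Lambda)^\alpha.
\end{equation}

Set $y:=L/Q$ and $\beta:=\max\{\beta_0,1-\alpha\}<1$. We have $\Lambda\le Q$ and $1+n+N\le Q(1+y')$. Thus \eqref{eq:L} and \eqref{eq:mass} give $y\le C(1+y')^\beta$ a.e. on $(0,2)$. Lemma \ref{lem:ode} on $[3/2,7/4]$ yields $L(3/2)\le CQ$, which proves (a).

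Finally, choose $r\in(1,3/2)$ as above with $N(r)\le CQ$. Then $T^r$ has at most $CQ$ terminals. Its boundary has mass at most $CQ^2$, because $\theta\le\Lambda$. Theorem \ref{thm:finite} gives (b) and (c) for $T^r$, and hence for its restriction to $B_1$.
\end{proof}

\begin{remark}
For $m\ge2$, the linear dependence on $\Lambda$ in (a) cannot be improved. Take $k$ disjoint segments of weight $c$ in the direction of the $x_1$-axis, passing close to $x_0$ and ending outside $B(x_0,2R)$. Their sum is optimal, because it gives equality in $\M_{\alpha,c}(T)\ge c^{\alpha-1}T(dx_1)$, and the right side depends only on $\partial T$. Here $\Lambda=k$, and the length in $B(x_0,R)$ is at least $kR$.

At the other extreme, an $\M_\alpha$-optimal path of finite cost has weight at most $\mu^-(\R^m)$, by the proof of Lemma \ref{lem:basic}(d). Since $\M_{\alpha,c}\ge\M_\alpha$, with equality for weights at most $c$, this path is also $\M_{\alpha,c}$-optimal for $c=\mu^-(\R^m)$. So Theorem \ref{thm:int} applies to it with $\Lambda=1$, whatever the marginals are.
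\end{remark}

\end{document}
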